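# A distribution-free risk-reward model for concave profits: An exact formula and hidden convexity

Claude

*Autonomous unpublished manuscript*

Du, Han and Zuluaga extended Scarf's order formula to a single-product newsvendor who maximizes the worst case of the expected profit minus $\lambda$ times its standard deviation. We compute this worst case for every concave piecewise linear profit function of a random vector, in any dimension. The mean and the positive definite covariance matrix are known, and the support is unrestricted. One formula covers both risk aversion ($\lambda\ge0$) and, for profits bounded above, risk seeking ($\lambda<0$).

For a known distribution, the mean-standard deviation criterion need not be monotone in the profit or concave in the decision. We prove that its worst case has both properties. For $\lambda\ge0$, this holds when the profit is concave in the decision, and concave and Lipschitz in the uncertainty. The criterion then coincides with the worst case of a coherent risk measure, and piecewise linear models reduce to one semidefinite program. For $\lambda<0$, it holds when the profit is in addition jointly concave and bounded above.

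*Key words*: Distribution-free, newsvendor, mean-standard deviation, risk-averse, risk-seeking, coherence, semidefinite programming

---

## 1. Introduction

A decision-maker chooses $x$ from a convex set $X$, observes a random vector $S\in\mathbb R^d$ with distribution $\pi$, and earns $u(x,S)$. The newsvendor has $d=1$ and $u(x,s)=\min\{x,s\}-cx$, with unit cost $0<c<1$. Assembly systems, newsvendor networks and two-stage linear programs with random right-hand sides also have concave piecewise linear profits.

Let $f_\pi(x)$ and $g_\pi(x)$ be the mean and the standard deviation of the profit. The risk-reward criterion $f_\pi-\lambda g_\pi$ is easy to interpret, but it has two well-known defects. It can prefer a profit that is smaller in every scenario, and it can be nonconcave in $x$ when $u$ is concave.

### 1.1. The single-product order formula

Despite these defects, the distribution-free newsvendor has a simple solution. The case $\lambda=0$ below is due to Scarf (1958).

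**THEOREM 1.** (Du, Han and Zuluaga (2012)) Consider the newsvendor with nonnegative demand of mean $\mu$ and standard deviation $\sigma$. Put $D=\sqrt{\lambda^2+4c(1-c)}$ and
$$x^*=\mu+\sigma\,\frac{1-2c}{D},\qquad h^*=\mu(1-c)-\sigma\,\frac{\lambda+D}{2}.$$
If $h^*\ge0$, then $x^*$ maximizes the worst case of $f_\pi-\lambda g_\pi$, with value $h^*$. Otherwise it is optimal to order nothing. $\square$

The original proof solves two moment problems for a payoff with a single kink and then distinguishes cases. Its authors describe the simplicity of the outcome as surprising.

### 1.2. The general distribution-free risk-reward problem

This raises the following question.

*Is Theorem 1 peculiar to one product and one kink, or does mean-covariance ambiguity make the risk-reward criterion well behaved for general concave profits?*

We show that the second alternative holds. Let $\mathcal P$ be the set of all distributions on $\mathbb R^d$ with mean $\mu$ and covariance matrix $\Gamma\succ0$. Throughout, **$u(x,\cdot)$ is concave and Lipschitz on $\mathbb R^d$ for each $x$**. We study
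$$\sup_{x\in X}h(x),\qquad h(x)=\inf_{\pi\in\mathcal P}\ \{f_\pi(x)-\lambda g_\pi(x)\}.\tag{1}$$

Write $\kappa=\sqrt{1+\lambda^2}$ and $t^+=\max\{t,0\}$, and let $\Delta$ be the probability simplex in $\mathbb R^K$. For $q\in\Delta$, put
$$R(q)=\Big\{r\in\mathbb R^K_+:\sum_k \frac{q_k^2}{r_k}\le1\Big\},\qquad R_\lambda(q)=\Big\{r\in R(q):\sum_k r_k\le1+\lambda^2\Big\},$$
where $0/0=0$ and $t/0=\infty$ for $t>0$. Given $a_1,\dots,a_K\in\mathbb R^d$, let $\bar a=\sum_kq_ka_k$ and
$$C(q,r)=\sum_kr_ka_ka_k^\top-\bar a\bar a^\top,\qquad T(q,r)=\operatorname{tr}\big(\Gamma^{1/2}C(q,r)\Gamma^{1/2}\big)^{1/2}.$$
By the Cauchy-Schwarz inequality, $C(q,r)\succeq0$ for $r\in R(q)$.

Our first main result is the general formula.

**THEOREM 2.** Fix $x$ and suppose that $u(x,s)=\min_{k\le K}\{b_k+a_k^\top(s-\mu)\}$. If $\lambda<0$, suppose also that $u(x,\cdot)$ is bounded above. Then
$$h(x)=\min_{q\in\Delta}\{q^\top b-\Psi_\lambda(q)\},\qquad 
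\Psi_\lambda(q)=\begin{cases}\displaystyle\max_{r\in R_\lambda(q)}T(q,r),&\lambda\ge0,\\[3mm] \displaystyle\min_{r\in R_\lambda(q)}T(q,r),&\lambda<0.\end{cases}\tag{2}$$

The second shows that both defects of the criterion disappear. Call $h$ *monotone* if $u(x,\cdot)\le u(x',\cdot)$ implies $h(x)\le h(x')$.

**THEOREM 3.**

(i) Let $\lambda\ge0$. Then
$$h(x)=\inf\big\{\mathbb E[W u(x,S)]:\ S\sim\pi\in\mathcal P,\ W\ge0,\ \mathbb EW=1,\ \operatorname{Var}W\le\lambda^2\big\},\tag{3}$$
where the infimum is over joint distributions of $(S,W)$. Hence $h$ is monotone. It is concave if $u(\cdot,s)$ is concave for each $s$.

(ii) Let $\lambda<0$, and let $u(x,\cdot)$ be bounded above for each $x$. Then $h$ is monotone. It is concave if $u$ is jointly concave in $(x,s)$.

(iii) Let $\lambda>0$ and $u(x,s)=\min_{k\le K}\ell_k(x)^\top(1,s)$, with each $\ell_k$ affine. Let $\Omega$ be the second moment matrix of $(1,S)$ and $e_0=(1,0,\dots,0)$. Then $h(x)$ is the value of
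$$\begin{aligned}\sup_{m,\,t,\,M,\,\tau>0}\quad& m-\operatorname{tr}(\Omega M)-\kappa^2\tau/4\\
\text{s.t.}\quad&t_k\ge m,\quad\begin{pmatrix}M&t_ke_0-\ell_k(x)\\ (t_ke_0-\ell_k(x))^\top&\tau\end{pmatrix}\succeq0,\quad k=1,\dots,K.\end{aligned}\tag{4}$$
For polyhedral $X$, Problem (1) is therefore a semidefinite program with $K$ blocks of order $d+2$.

Without the constraint $W\ge0$, identity (3) is just the Cauchy-Schwarz inequality. Its content is that the adversary never needs negative weights.

Part (ii) has a different cause. A risk seeker's objective is convex in the profit, so concavity in $x$ does not follow from a composition rule. It arises from the minimization over $\pi$.

The unrestricted support matters. Section 3.3 shows that concavity fails on $\mathbb R_+$ even for the newsvendor. Still, $h$ is a valid guarantee under any support restriction, and Section 3.1 recovers the positive-order formula of Theorem 1 from (2).

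### 1.3. Related work

Two lines of research are relevant. The first concerns optimization with two known moments. The closest work is Theorem 1, the distribution-free version of the model of Lau (1980). For $\lambda=0$, semidefinite reformulations for piecewise linear profits are well known (Bertsimas et al. (2010), Delage and Ye (2010)). In that case $R_0(q)=\{q\}$, and (2) is essentially the trace formula of Ahipaşaoğlu et al. (2019). Li et al. (2025) solve the newsvendor problem for coherent distortion risk measures, a class that excludes the present criterion. Nguyen et al. (2021) treat broad classes of risk measures for linear portfolios, whose mean and variance are fixed once $\mu$ and $\Gamma$ are. Zymler et al. (2013) found an earlier instance of ambiguity repairing a criterion: worst-case value-at-risk and conditional value-at-risk constraints agree for losses that are concave or quadratic in the uncertainty.

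The second line concerns the defects of variance penalties. With a known distribution, they can reward suboptimal recourse (Takriti and Ahmed (2004)) and make simple stochastic programs NP-hard (Ahmed (2006)). The usual remedy is to change the criterion. Examples are the monotone hull of Maccheroni et al. (2009), see also Černý (2020), and the higher moment coherent risk measures of Krokhmal (2007). For fixed $\pi$, the infimum in (3) is, up to sign, Krokhmal's second-order measure. Theorem 3 shows that in Problem (1) this remedy leaves the objective unchanged.

We use the duality theorem of Isii (1962). The second-derivative argument of Appendix B is in the spirit of the proof of Prékopa's theorem by Brascamp and Lieb (1976).

Section 2 outlines the proofs, which are completed in the Appendices. Section 3 gives examples and managerial insights.

## 2. Proof of Theorems 2 and 3: high-level

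Here and in the Appendices we take $\mu=0$ and $\Gamma=I$. This affine change of variables replaces $a_k$ by $\Gamma^{1/2}a_k$. We suppress $x$ when it is fixed, and write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. A *quadratic* is a polynomial $Q$ of degree at most two, and $\langle Q\rangle$ is its common expectation under $\mathcal P$.

*Step 1.* Since $\|u-m\|_\pi^2=(f_\pi-m)^2+g_\pi^2$, elementary calculus gives
$$f_\pi-\lambda g_\pi=\begin{cases}\max_m\{m-\kappa\|u-m\|_\pi\},&\lambda>0,\\ \min_m\{m+\kappa\|u-m\|_\pi\},&\lambda<0.\end{cases}\tag{5}$$
We show that, in the worst case, only deviations on one side of $m$ count.

**THEOREM 4.**

(I) If $\lambda>0$, then (3) holds and
$$h=\sup\big\{m-\kappa\sqrt{\langle Q\rangle}:\ m\in\mathbb R,\ Q\text{ quadratic},\ Q\ge((m-u)^+)^2\big\}.\tag{6}$$

(II) If $\lambda<0$ and $u$ is bounded above, then
$$h=\inf_m\{m+\kappa N_+(m)\},\qquad N_+(m)=\inf_{\pi\in\mathcal P}\|(u-m)^+\|_\pi.\tag{7}$$

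*Step 2.* For $\lambda<0$, lower bounds on $N_+^2$ are certified by quadratics below $((u-m)^+)^2$. This constraint is not jointly convex in the quadratic and the decision, so we need a special way of combining two certificates.

Let $\mathcal Q$ be the convex set of strictly concave quadratics with $\langle Q\rangle>0$. Each has the form
$$Q(s)=\eta\big(1-(s-z)^\top B^{-1}(s-z)\big),\qquad \eta>0,\ B\succ0.\tag{8}$$
For $a\in\mathbb R^d$, define
$$\beta_Q(a)=\max_{s:\,Q(s)\ge0}\big\{\sqrt{Q(s)}-a^\top s\big\}=\sqrt{\eta+a^\top Ba}-a^\top z.\tag{9}$$
The equality follows from the Cauchy-Schwarz inequality, and the maximum is attained where $Q>0$.

**LEMMA 1.** Let $Q_0,Q_1\in\mathcal Q$ and $Q_\theta=(1-\theta)Q_0+\theta Q_1$.

(a) Let $F(\theta)=\sum_kq_k\beta_{Q_\theta}(a_k)$, with $q\in\Delta$. If $\theta\in[0,1]$ satisfies $F'(\theta)(\theta'-\theta)\ge0$ for all $\theta'\in[0,1]$, then $\theta$ minimizes $F$ on $[0,1]$.

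(b) For every $t\in[0,1]$ there is $\theta\in[0,1]$ such that
$$\beta_{Q_\theta}(a)\le(1-t)\beta_{Q_0}(a)+t\beta_{Q_1}(a)\quad\text{for all }a\in\mathbb R^d.$$

Thus two decisions mixed with weight $t$ are certified by their two quadratics mixed with a possibly different weight $\theta$.

*Step 3.* Theorem 3 follows from Steps 1 and 2. For Theorem 2 with $\lambda\ge0$, we take $q_k$ and $r_k$ to be the contributions of the $k$th piece to $\mathbb EW$ and $\mathbb EW^2$. For $\lambda<0$, Lemma 1(b) justifies a minimax exchange, and Lemma 1(a) closes the remaining duality gap.

## 3. Examples and managerial insights

### 3.1. A closed-form order formula in $d$ dimensions

Suppose that sales are limited by the order and by $d$ random quantities, such as the demand and the capacities of $d-1$ stages:
$$u(x,s)=\min\{x,s_1,\dots,s_d\}-cx.$$
Let the $S_i$ have common mean $\mu$, variance $\sigma^2$ and pairwise correlation $\rho$, with $\Gamma\succ0$. We allow any $\lambda$ if $d=1$, and take $\lambda\ge0$ if $d\ge2$. Put
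$$\sigma_1=\sigma\sqrt{\frac{1+(d-1)\rho}{d}},\qquad\sigma_2=\sigma(d-1)\sqrt{\frac{1-\rho}{d}}.$$

The function $T$ is concave in $(q,r)$, because $C$ is concave in the semidefinite order and $\operatorname{tr}(\cdot)^{1/2}$ is concave and increasing. By symmetry, we may therefore give each of the $d$ random pieces the weights $q_k=y/d$ and $r_k=(y^2+w)/d$. Then
$$T=\sigma_1\sqrt w+\sigma_2\sqrt{y^2+w}.$$
Eliminating the weight of the constant piece reduces the constraints to $(w-y(1-y))^2\le\lambda^2w$. For either sign of $\lambda$, the extreme value of $\sqrt w$ required by (2) is
$$\psi(y)=\tfrac12\big(\lambda+\sqrt{\lambda^2+4y(1-y)}\big).$$
Since $y^2+\psi^2=y+\lambda\psi$, we obtain
$$h(x)=\min_{0\le y\le1}\Big\{(1-c-y)x+y\mu-\sigma_1\psi(y)-\sigma_2\sqrt{y+\lambda\psi(y)}\Big\}.$$

The minimand is convex in $y$, and at $y=1-c$ it does not depend on $x$. Hence $h$ is maximized by the order that makes $y=1-c$ stationary:
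$$x^*=\mu+\sigma_1\frac{1-2c}{D}-\sigma_2\,\frac{D-\lambda(1-2c)}{2D\sqrt{1-c+\lambda(\lambda+D)/2}}.\tag{10}$$
By concavity, $(x^*)^+$ is optimal among nonnegative orders.

For $d=1$ we get the $x^*$ and $h^*$ of Theorem 1. Consider the two-point distribution in $\mathcal P$ with lower atom $h^*/(1-c)$. Under it, $f_\pi-\lambda g_\pi$ equals $h^*$ for orders between the atoms and is smaller elsewhere. So when $h^*\ge0$, requiring nonnegative demand changes neither the optimal value nor the optimality of $x^*$.

For a numerical illustration, take $\mu=100$, $\sigma=10$, $\rho=0$ and $c=1/3$. Raising $\lambda$ from $0$ to $1$ lowers the order from $103.5$ to $102.4$ when $d=1$. It raises the order from $92.6$ to $97.0$ when $d=4$.

### 3.2. Impact of the risk attitude $\lambda$

1. **Wasting profit never helps a risk-averse firm.** Let $\lambda\ge0$, and let $v\le u$ be any profit with finite variance under $\mathcal P$, concave or not. For each $(S,W)$ in (3), the criterion of $v$ is at most $\mathbb E[Wv]\le\mathbb E[Wu]$. So deliberately poor recourse cannot improve the worst case.

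2. **Ordering more is compatible with coherence.** For $c>1/2$, the positive order in Theorem 1 increases with risk aversion. Li et al. (2025) attribute this to the incoherence of the criterion, and show that coherent distortions behave differently when ordering is costly. By (3) and (10), a law-invariant coherent risk measure gives this same order in our model. Coherence alone therefore does not exclude the effect.

3. **Why the single-product order is even in $\lambda$.** The set $R_\lambda(q)$ depends only on $\lambda^2$, and the two signs select opposite extremes of $T$. For one product these extremes differ by the constant $\sigma|\lambda|$, which does not affect the order.

### 3.3. Assumptions that cannot be dropped

- **Unrestricted support.** Take the newsvendor with $S\ge0$, $\mu=\sigma=1$ and $\lambda=2$, and call the worst case $\tilde h$. Then $\tilde h(0)=0$ and $\tilde h(x)\ge-cx-2$ for $x\ge0$. The uniform distribution on $\{0,2\}$ gives $\tilde h(2)\le-2c-1$. Concavity would force $\tilde h(x)\le-cx-x/2$ for $x\ge2$, which is false for $x>4$.

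- **Joint concavity when $\lambda<0$.** The profit $\min\{-xs,(1-x)s\}$, for $0\le x\le1$, is bounded above and separately concave. With $\mu=0$ and $\sigma=1$, formula (2) gives $h(1/2)=-1/2$. However, $h(0)=h(1)=-(\kappa+\lambda)/2>-1/2$.

- **Boundedness in Theorem 2 when $\lambda<0$.** For $u(s)=s$ we have $h=\mu+|\lambda|\sigma$, whereas (2) would give $\mu$.

Program (4) has size polynomial in $d$ and $K$. When the pieces are given implicitly by a recourse problem, even the case $\lambda=0$ is NP-hard (Bertsimas et al. (2010)). For $\lambda<0$ we make no claim about running time.

## References

[1] S.D. Ahipaşaoğlu, X. Li and K. Natarajan, A convex optimization approach for computing correlated choice probabilities with many alternatives, *IEEE Transactions on Automatic Control*, 64 (2019) 190-205.

[2] S. Ahmed, Convexity and decomposition of mean-risk stochastic programs, *Mathematical Programming*, 106 (2006) 433-446.

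[3] D. Bertsimas, X.V. Doan, K. Natarajan and C.-P. Teo, Models for minimax stochastic linear optimization problems with risk aversion, *Mathematics of Operations Research*, 35 (2010) 580-602.

[4] H.J. Brascamp and E.H. Lieb, On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *Journal of Functional Analysis*, 22 (1976) 366-389.

[5] A. Černý, Semimartingale theory of monotone mean-variance portfolio allocation, *Mathematical Finance*, 30 (2020); arXiv:1903.06912.

[6] E. Delage and Y. Ye, Distributionally robust optimization under moment uncertainty with application to data-driven problems, *Operations Research*, 58 (2010) 595-612.

[7] D. Du, Q. Han and L.F. Zuluaga, A distribution-free risk-reward newsvendor model: Extending Scarf's min-max order formula, working paper (2012). See also Q. Han, D. Du and L.F. Zuluaga, *Operations Research*, 62 (2014) 535-542.

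[8] K. Fan, Minimax theorems, *Proceedings of the National Academy of Sciences*, 39 (1953) 42-47.

[9] K. Isii, On sharpness of Tchebycheff-type inequalities, *Annals of the Institute of Statistical Mathematics*, 14 (1962) 185-197.

[10] P. Krokhmal, Higher moment coherent risk measures, *Quantitative Finance*, 7 (2007) 373-387.

[11] H.S. Lau, The newsboy problem under alternative optimization objectives, *Journal of the Operational Research Society*, 31 (1980) 525-535.

[12] J.Y.-M. Li, T. Mao and R. Valimoradi, Reconciling risk-aversion paradoxes in the distribution-free newsvendor problem: Scarf's rule meets dual utility, arXiv:2507.10735 (2025).

[13] F. Maccheroni, M. Marinacci, A. Rustichini and M. Taboga, Portfolio selection with monotone mean-variance preferences, *Mathematical Finance*, 19 (2009) 487-521.

[14] V.A. Nguyen, S. Shafiee, D. Filipović and D. Kuhn, Mean-covariance robust risk measurement, arXiv:2112.09959 (2021).

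[15] H. Scarf, A min-max solution of an inventory problem, In: *Studies in the Mathematical Theory of Inventory and Production*, Stanford University Press, (1958) 201-209.

[16] S. Takriti and S. Ahmed, On robust optimization of two-stage systems, *Mathematical Programming*, 99 (2004) 109-126.

[17] S. Zymler, D. Kuhn and B. Rustem, Distributionally robust joint chance constraints with second-order moment information, *Mathematical Programming*, 137 (2013) 167-198.

## Appendices

Appendix A proves Theorem 4, Appendix B proves Lemma 1, and Appendices C and D prove the main theorems. We use two classical results.

**Moment duality** (Isii (1962)). Let $\varphi$ be continuous with at most quadratic growth. Since the covariance matrix is positive definite,
$$\inf_{\pi\in\mathcal P}\mathbb E_\pi\varphi=\sup\{\langle Q\rangle:Q\le\varphi\},\qquad \sup_{\pi\in\mathcal P}\mathbb E_\pi\varphi=\inf\{\langle Q\rangle:Q\ge\varphi\},$$
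where $Q$ ranges over quadratics.

**Minimax theorem** (Fan (1953)). For a real concave-convex function on a product of convex sets, the supremum and infimum may be exchanged if one set is compact and the function is continuous in that variable.

Since $u$ is Lipschitz, there is a constant $C_0$ with $\|u\|_\pi\le C_0$ for all $\pi\in\mathcal P$.

## Appendix A: Proof of Theorem 4

### Appendix A1: The case $\lambda>0$

The key fact is that a one-sided quadratic bound can be turned into a two-sided one at arbitrarily small cost.

**LEMMA 2.** Let $Q\ge((m-u)^+)^2$ be a quadratic, and let $\tilde Q=Q+\varepsilon(1+|s|^2)$ with $\varepsilon>0$. Then $\tilde Q\ge(\tilde m-u)^2$ for some $\tilde m\ge m$.

*Proof of Lemma 2* We have $u+\sqrt Q\ge m$. Also
$$\sqrt{\tilde Q}-\sqrt Q=\frac{\varepsilon(1+|s|^2)}{\sqrt{\tilde Q}+\sqrt Q}\to\infty\quad\text{as }|s|\to\infty.$$
So $u+\sqrt{\tilde Q}$ attains its minimum $\tilde m\ge m$ at some $s_0$. In particular, $\sqrt{\tilde Q}\ge\tilde m-u$ everywhere.

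By concavity there is an affine function $\ell\ge u$ with $\ell(s_0)=u(s_0)$. Then $\sqrt{\tilde Q}\ge\tilde m-\ell$, and the two sides are equal and positive at $s_0$. Hence the quadratic $\tilde Q-(\tilde m-\ell)^2$ has a local minimum at $s_0$, with value zero. A local minimum of a quadratic is global. Therefore $\sqrt{\tilde Q}\ge\ell-\tilde m\ge u-\tilde m$ everywhere. $\square$

*Proof of Theorem 4(I)* Let $h_1$ and $h_2$ be the right-hand sides of (3) and (6). We show that $h\le h_1\le h_2\le h$.

For $(S,W)$ as in (3), $\mathbb E[Wu]=f_\pi+\operatorname{Cov}(W,u)\ge f_\pi-\lambda g_\pi$. Thus $h\le h_1$.

Fix $\pi$. The set $\{W\in L^2(\pi):W\ge0,\ \|W\|_\pi\le\kappa\}$ is weakly compact. The minimax theorem, applied to $m-\mathbb E_\pi[W(m-u)]$, gives
$$\min\{\mathbb E_\pi[Wu]:W\ge0,\ \mathbb E_\pi W=1,\ \|W\|_\pi\le\kappa\}=\sup_m\{m-\kappa\|(m-u)^+\|_\pi\}.$$
The expression in braces on the right is concave and continuous in $m$, and convex in $\pi$. It is at least $-\kappa C_0$ at $m=0$, and at most $\min\{m,\kappa C_0-(\kappa-1)m\}$ for all $m$. So $m$ may be confined to a compact interval independent of $\pi$. The minimax theorem and moment duality now give
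$$h_1\le\sup_m\Big\{m-\kappa\sup_{\pi\in\mathcal P}\|(m-u)^+\|_\pi\Big\}=h_2.$$

Finally, let $(m,Q)$ be feasible in (6). By (5) and Lemma 2,
$$h\ge\tilde m-\kappa\sqrt{\langle\tilde Q\rangle}\ge m-\kappa\sqrt{\langle Q\rangle+\varepsilon(1+d)}.$$
Letting $\varepsilon\to0$ gives $h\ge h_2$. $\square$

### Appendix A2: The case $\lambda<0$

*Proof of Theorem 4(II)* Put
$$N(m)=\inf_\pi\|u-m\|_\pi,\qquad N_-(m)=\inf_\pi\|(m-u)^+\|_\pi.$$
The functions $N,N_+,N_-$ are 1-Lipschitz, and $N^2\ge N_+^2+N_-^2$. By (5), $h=\inf_m\{m+\kappa N(m)\}$.

We claim that every quadratic $Q\le(u-m)^2$ lies below $((u-m)^+)^2$ or below $((m-u)^+)^2$. Otherwise $Q$ is positive at two points $s_0,s_1$ with $u(s_0)<m<u(s_1)$. Consider the line $s_t=s_0+t(s_1-s_0)$. For some $t\in(0,1)$ we have $u(s_t)=m$, and hence $Q(s_t)\le0$. So $t\mapsto Q(s_t)$ is strictly convex, is positive on $[1,\infty)$, and tends to infinity. On that half-line $u-m$ cannot vanish, so it stays positive and is at least $\sqrt Q$. This contradicts the upper bound on $u$ and proves the claim.

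Moment duality now gives $N^2\le\max\{N_+^2,N_-^2\}$. Therefore $N=\max\{N_+,N_-\}$ and $\min\{N_+,N_-\}=0$.

For $m<h$ we have $N(m)\ge(h-m)/\kappa>0$. Thus the disjoint open sets $\{N_+>0\}$ and $\{N_->0\}$ cover $(-\infty,h)$. The first contains every $m<-C_0$, because $N_+(m)\ge-C_0-m$. By connectedness, $N=N_+$ on $(-\infty,h)$.

It follows that $m+\kappa N_+(m)\ge h$ for $m<h$, and this is trivial for $m\ge h$. The reverse inequality in (7) follows from $N_+\le N$. $\square$

## Appendix B: Proof of Lemma 1

Put $G=Q_1-Q_0$ and $\Lambda_a(\theta)=\beta_{Q_\theta}(a)$. We have $Q_\theta\in\mathcal Q$ on an open interval containing $[0,1]$, and $\Lambda_a$ is smooth there by (9).

Fix $\theta$, write $Q=Q_\theta$, and let $s$ attain the maximum in (9). For any $v\in\mathbb R^d$ and small $|\varepsilon|$,
$$\Lambda_a(\theta+\varepsilon)\ge\sqrt{(Q+\varepsilon G)(s+\varepsilon v)}-a^\top(s+\varepsilon v),$$
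with equality at $\varepsilon=0$. Comparing derivatives gives, with all functions evaluated at $s$,
$$2\sqrt Q\,\Lambda_a'(\theta)=G,\qquad 2\sqrt Q\,\Lambda_a''(\theta)\ge2v^\top\nabla G+v^\top\nabla^2Q\,v-\frac{(G+v^\top\nabla Q)^2}{2Q}.\tag{11}$$

**LEMMA 3.** If $\Lambda_a'(\theta)=0$, then $\theta$ minimizes $\Lambda_a$ and $\Lambda_a''(\theta)\ge0$. If $\Lambda_{a_1}'(\theta)>0>\Lambda_{a_2}'(\theta)$, then
$$\frac{\Lambda_{a_1}''(\theta)}{|\Lambda_{a_1}'(\theta)|}+\frac{\Lambda_{a_2}''(\theta)}{|\Lambda_{a_2}'(\theta)|}>0.\tag{12}$$

*Proof of Lemma 3* In the first case $G(s)=0$. The point $s$ then gives the same value in (9) for every $Q_{\theta'}$, which proves the assertion.

In the second case, let $s_1,s_2$ be the two maximizers. Put
$$w=s_1-s_2,\quad p_i=Q(s_i)>0,\quad \gamma_1=G(s_1)>0,\quad\gamma_2=-G(s_2)>0,$$
and let $\alpha=-\frac12w^\top\nabla^2Q\,w>0$. Since $Q$ and $G$ are quadratic along the line through $s_1$ and $s_2$,
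$$w^\top\nabla Q(s_1)=p_1-p_2-\alpha,\qquad w^\top\nabla Q(s_2)=p_1-p_2+\alpha,$$
$$w^\top\nabla G(s_1)+w^\top\nabla G(s_2)=2(\gamma_1+\gamma_2).$$
Apply (11) at $s_i$ with $v_i=\omega\gamma_iw$, where $\omega=1/(\alpha+p_1+p_2)$. This choice gives
$$|G(s_i)+v_i^\top\nabla Q(s_i)|=2\omega\gamma_ip_i.$$
The left-hand side of (12) is therefore at least
$$4\omega(\gamma_1+\gamma_2)-2\omega^2\sum_{i=1}^2\gamma_i(\alpha+p_i)\ \ge\ 2\omega(\gamma_1+\gamma_2)>0.\qquad\square$$

*Proof of Lemma 1(a)* We first show that every $\theta$ with $F'(\theta)=0$ either minimizes $F$ or has $F''(\theta)>0$.

Discard the indices with $q_k=0$, and let $I_+$ and $I_-$ contain those with $\Lambda'_{a_k}(\theta)>0$ and $\Lambda'_{a_k}(\theta)<0$. If both sets are empty, $\theta$ minimizes every $\Lambda_{a_k}$. Otherwise the weights $q_k|\Lambda'_{a_k}|$ have the same positive total on $I_+$ and on $I_-$. Multiply (12) for the pair $(i,j)\in I_+\times I_-$ by $q_iq_j|\Lambda'_{a_i}||\Lambda'_{a_j}|$, and sum. This gives $\sum_{k\in I_+\cup I_-}q_k\Lambda''_{a_k}>0$. The remaining terms of $F''$ are nonnegative by Lemma 3.

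Now let $\theta$ satisfy the hypothesis of (a), and suppose that $F(\theta')<F(\theta)$, say with $\theta'>\theta$. Either $F'(\theta)>0$, or $F'(\theta)=0$ and $F''(\theta)>0$. In both cases $F$ increases just to the right of $\theta$. Its maximum on $[\theta,\theta']$ is then attained at an interior point. That point has $F'=0$ and $F''\le0$ and is not a minimizer, which is a contradiction. $\square$

*Proof of Lemma 1(b)* Each $a$ restricts $\theta$ to a closed subset of $[0,1]$. By compactness, it suffices to treat finitely many vectors $a_1,\dots,a_K$.

Put $c_k=(1-t)\Lambda_{a_k}(0)+t\Lambda_{a_k}(1)$, and let $\theta$ minimize $\max_k\{\Lambda_{a_k}-c_k\}$ on $[0,1]$. The first-order condition for this problem gives a $q\in\Delta$, supported on the maximizing indices, for which the hypothesis of (a) holds. Hence
$$\max_k\{\Lambda_{a_k}(\theta)-c_k\}=F(\theta)-(1-t)F(0)-tF(1)\le0.\qquad\square$$

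## Appendix C: Proof of Theorem 3

(i) Identity (3) is trivial for $\lambda=0$ and is Theorem 4(I) for $\lambda>0$. Monotonicity and concavity follow because $W\ge0$.

(ii) Monotonicity is immediate from (7). For $\delta>0$, let $m_\delta=\sup\{m:N_+(m)>\delta\}$. The function $N_+$ is continuous and nonincreasing, vanishes for large $m$, and tends to infinity as $m\to-\infty$. So $m_\delta$ is finite, $N_+(m_\delta)=\delta$, and $m_\delta\le m$ whenever $\delta>N_+(m)$. Thus (7) becomes
$$h=\inf_{\delta>0}\{m_\delta+\kappa\delta\}.\tag{13}$$

By moment duality, $N_+(m)>\delta$ if and only if some quadratic $Q\le((u-m)^+)^2$ has $\langle Q\rangle>\delta^2$. Such a $Q$ is bounded above and hence concave. After subtracting a small multiple of $|s|^2$, we may take it in the convex set
$$\mathcal Q_\delta=\{Q\in\mathcal Q:\langle Q\rangle>\delta^2\}.$$
Let $u(s)=\inf_j\{b_j+a_j^\top s\}$ be any representation by affine functions. For $Q\in\mathcal Q$, the inequality $Q\le((u-m)^+)^2$ is equivalent to $\beta_Q(a_j)\le b_j-m$ for all $j$. Therefore
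$$m_\delta=\sup_{Q\in\mathcal Q_\delta}\ \inf_j\{b_j-\beta_Q(a_j)\}.\tag{14}$$

Now let $u$ be jointly concave. Then $u(x,s)=\inf_a\{b_a(x)+a^\top s\}$, where
$$b_a(x)=\sup_s\{u(x,s)-a^\top s\}\in(-\infty,\infty]$$
is concave in $x$. For $i=0,1$, take $x_i\in X$ and $y_i<m_\delta(x_i)$. Choose $Q_i\in\mathcal Q_\delta$ with $b_a(x_i)-\beta_{Q_i}(a)\ge y_i$ for all $a$. Given $t\in(0,1)$, Lemma 1(b) provides $Q_\theta\in\mathcal Q_\delta$ with
$$b_a((1-t)x_0+tx_1)-\beta_{Q_\theta}(a)\ge(1-t)y_0+ty_1\quad\text{for all }a.$$
So $m_\delta$ is concave in $x$, and by (13) so is $h$.

(iii) Let $\ell$ be affine and $Q$ quadratic. We claim that $Q\ge((m-\ell)^+)^2$ if and only if $Q\ge(t-\ell)^2$ for some $t\ge m$. Sufficiency is clear. For necessity, $Q\ge0$ allows us to write $Q(s)=|A(1,s)|^2$ for a matrix $A$. Then
$$\inf_s\max_{|y|\le1}\{y^\top A(1,s)+\ell(s)\}\ge m.$$
By the minimax theorem, a single $y$ makes the expression in braces at least $m$ for all $s$. An affine function that is bounded below is constant, so this expression equals some $t\ge m$. Hence $|t-\ell|\le\sqrt Q$, as claimed.

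Apply the claim to each piece in (6), and write $Q(s)=\tau\,(1,s)^\top M(1,s)$ with $\tau>0$. By Schur complements, the constraints become those of (4). The objectives agree because
$$\kappa\sqrt{\langle Q\rangle}=\inf_{\tau>0}\{\langle Q\rangle/\tau+\kappa^2\tau/4\}.$$
Formula (6) is invariant under affine changes of variables, so (4) holds in the original coordinates too. $\square$

## Appendix D: Proof of Theorem 2

We first check that $\Psi_\lambda$ is continuous. The set $\{(q,r):q\in\Delta,\ r\in R_\lambda(q)\}$ is compact and convex, and contains every pair $(q,q)$. If $q^n\to q$, we can write $q^n=(1-\varepsilon_n)q+\varepsilon_np^n$ with $p^n\in\Delta$ and $\varepsilon_n\to0$. Each $r\in R_\lambda(q)$ is then the limit of $(1-\varepsilon_n)r+\varepsilon_np^n\in R_\lambda(q^n)$. Together with compactness, this gives continuity.

It therefore suffices to prove (2) with the infimum taken over $q\in\Delta$ with $q>0$.

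### Appendix D1: The case $\lambda\ge0$

Let $(S,W)$ be feasible in (3), and let $J$ be the first index attaining the minimum in $u(S)$. Put
$$q_k=\mathbb E[W\mathbf 1_{J=k}],\qquad r_k=\mathbb E[W^2\mathbf 1_{J=k}].$$
Since $q_k^2\le r_k\Pr(J=k)$, we have $r\in R_\lambda(q)$. The vector $V=Wa_J$ has covariance matrix $C=C(q,r)$. The Cauchy-Schwarz inequality in an eigenbasis of $C$ gives $\mathbb E[V^\top S]\ge-\operatorname{tr}C^{1/2}$. Hence
$$\mathbb E[Wu(S)]=q^\top b+\mathbb E[V^\top S]\ge q^\top b-\Psi_\lambda(q).$$

Conversely, take $q>0$ and $r\in R_\lambda(q)$. Let $(W,V)$ equal $(r_k/q_k)(1,a_k)$ with probability $q_k^2/r_k$, and zero with the remaining probability. Then $\mathbb EW=1$, $\mathbb EW^2\le\kappa^2$ and $\operatorname{Cov}V=C$. Put
$$S=-(C^\dagger)^{1/2}(V-\bar a)+Z,$$
where $C^\dagger$ is the pseudoinverse and $Z$ is an independent standard normal vector on $\ker C$. Then $S$ has mean zero and covariance $I$. Bounding $u$ by its $k$th piece on the $k$th event gives $\mathbb E[Wu(S)]\le q^\top b-T(q,r)$. By (3), formula (2) follows. $\square$

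### Appendix D2: The case $\lambda<0$

If all $a_k$ vanish, there is nothing to prove. Otherwise we may project onto their span, which changes neither side of (2). So assume that they span $\mathbb R^d$.

By Lemma 1(b), the set $\{(\beta_Q(a_k))_k:Q\in\mathcal Q_\delta\}+\mathbb R^K_+$ is convex. The minimax theorem applied to (14) gives
$$m_\delta=\inf_{q\in\Delta}\{q^\top b-\Phi(q,\delta)\},\qquad\Phi(q,\delta)=\inf_{Q\in\mathcal Q_\delta}\sum_kq_k\beta_Q(a_k).$$
Here $\Phi\ge0$, because $Q(0)\ge\langle Q\rangle>0$ and so $\beta_Q\ge\sqrt{Q(0)}$. As $\Phi$ is finite and concave in $q$, the infimum may be restricted to $q>0$. By (13), it remains to prove that for each fixed $q>0$,
$$\sup_{\delta>0}\{\Phi(q,\delta)-\kappa\delta\}=\Psi_\lambda(q).\tag{15}$$

For such $q$, the matrix $C=C(q,r)$ is positive definite for every $r\in R(q)$. Indeed, for $v\ne0$ the numbers $a_k^\top v$ are not all zero, and
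$$(\bar a^\top v)^2\le\sum_k\frac{q_k^2}{r_k}\sum_kr_k(a_k^\top v)^2\le\sum_kr_k(a_k^\top v)^2.$$
Equality would make $a_k^\top v$ proportional to $q_k/r_k$. These numbers would then have a common strict sign, and $u$ would be unbounded above along $v$ or $-v$.

Put $\nu(r)=(\sum_kr_k)^{1/2}$ and $L_\delta(r)=T(q,r)+\delta\nu(r)$.

**LEMMA 4.** We have $\Phi(q,\delta)=\min_{r\in R(q)}L_\delta(r)$, and the set of minimizers is path-connected.

*Proof of Lemma 4* The minimum exists because $R(q)$ is closed and $L_\delta$ is continuous and coercive. By rescaling $\eta$, we may allow $\langle Q\rangle\ge\delta^2$ in the definition of $\Phi$. In the notation of (8), this condition reads
$$\delta^2/\eta+\operatorname{tr}B^{-1}+z^\top B^{-1}z\le1.\tag{16}$$
Put $n_k=\sqrt{\eta+a_k^\top Ba_k}$ and $n=\sum_kq_kn_k$. Then
$$\sum_kq_k\beta_Q(a_k)=n-\bar a^\top z,\qquad\sum_kr_kn_k^2=\eta\,\nu(r)^2+\operatorname{tr}(BC)+\bar a^\top B\bar a.\tag{17}$$

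*From $Q$ to $r$.* Given $Q$ satisfying (16), define $r=r(Q)$ by $r_k=q_kn/n_k$. Then $\sum_kq_k^2/r_k=1$ and $\sum_kr_kn_k^2=n^2$. We have
$$\operatorname{tr}C^{1/2}\le\sqrt{\operatorname{tr}B^{-1}}\sqrt{\operatorname{tr}(BC)},\qquad\bar a^\top z\le\sqrt{z^\top B^{-1}z}\sqrt{\bar a^\top B\bar a},$$
and $\delta\nu=\sqrt{\delta^2/\eta}\sqrt{\eta\nu^2}$. Add these three relations and apply the Cauchy-Schwarz inequality. By (16) and (17), $L_\delta(r)+\bar a^\top z\le n$. That is,
$$L_\delta(r(Q))\le\sum_kq_k\beta_Q(a_k).\tag{18}$$

*From $r$ to $Q$.* Given $r\in R(q)$, define $Q=Q(r)$ by
$$z=C^{-1/2}\bar a,\qquad t=L_\delta(r)+\bar a^\top z,\qquad B=tC^{-1/2},\qquad\eta=t\delta/\nu(r).$$
Then (16) holds with equality, and $\sum_kr_kn_k^2=t^2$ by (17). The Cauchy-Schwarz inequality gives $n\le t\,(\sum_kq_k^2/r_k)^{1/2}\le t$. Hence
$$\sum_kq_k\beta_{Q(r)}(a_k)\le L_\delta(r).\tag{19}$$
Equality requires that $\sum_kq_k^2/r_k=1$ and that $r_k$ be proportional to $q_k/n_k$. It therefore forces $r=r(Q(r))$.

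Inequalities (18) and (19) prove the formula for $\Phi$.

*Connectedness.* Let $r^0,r^1$ be minimizers and put $Q_i=Q(r^i)$. Equality holds in (19), so $r^i=r(Q_i)$. The function $F$ of Lemma 1(a) is at least $\Phi$ on $[0,1]$ and equals $\Phi$ at both ends. If it were not constant, it would have an interior maximum that is not a minimizer, contrary to Lemma 1(a). So $F\equiv\Phi$. By (18), $\theta\mapsto r(Q_\theta)$ is a continuous path of minimizers from $r^0$ to $r^1$. $\square$

*Proof of (15)* By Lemma 4, the function
$$\phi(\delta)=\Phi(q,\delta)-\kappa\delta=\min_{r\in R(q)}\{T(q,r)+\delta(\nu(r)-\kappa)\}$$
is concave and at most $\Psi_\lambda(q)$. Taking $r=q$ shows that $\phi(\delta)\to-\infty$ as $\delta\to\infty$, since $\kappa>1$.

Locally in $\delta>0$, the minimum may be taken over a fixed compact set. By Danskin's theorem, the superdifferential of $\phi$ at $\delta$ is the convex hull of the values $\nu(r)-\kappa$ at the minimizers. By Lemma 4, these values already form an interval. We distinguish two cases.

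CASE 1. $\phi$ attains its maximum at some $\delta>0$. Then some minimizer $r$ has $\nu(r)=\kappa$. So $r\in R_\lambda(q)$ and $\phi(\delta)=T(q,r)\ge\Psi_\lambda(q)$.

CASE 2. $\phi$ has no maximum on $(0,\infty)$. Then it is decreasing, so every minimizer has $\nu(r)\le\kappa$. Hence $\phi(\delta)\ge\Psi_\lambda(q)-\kappa\delta$ for all $\delta>0$, and we let $\delta\to0$.

In both cases (15) holds, which completes the proof of Theorem 2. $\square$
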